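# On the Convergence of On-Line TD(λ) with Learning Rates that Vary Within a Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Q-learning and TD(0) converge for all learning rates that satisfy the Robbins-Monro conditions. The theorem of Jaakkola, Jordan, and Singh (1994) for on-line TD(λ) has one more hypothesis: the rates must become constant within each training sequence. We ask how much of this hypothesis is needed. Given any bound on how far a rate may grow in $n$ steps, we find an explicit condition that is necessary and sufficient for convergence on all finite absorbing chains. In particular, with discount factor $\gamma$, the rates may rise by a factor $K$ within a sequence if and only if $\gamma\lambda K\le1$, and by a factor $\theta$ per step if and only if $2\gamma\lambda\theta\le1+\gamma$. When the condition fails, on-policy TD(λ) with a lookup table can diverge with probability one, even if all states share a single learning rate. The convergence proof also covers discounted nonabsorbing chains and rates of the RMSProp type.

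&nbsp;

A learner that acts while it learns has good reason to let its learning rates depend on what it sees. It may wish to take larger steps in unfamiliar states, or smaller ones where its errors have been noisy. One-step methods permit this freely. Q-learning converges under the Robbins-Monro conditions however the rates are computed from the past (Jaakkola, Jordan, & Singh, 1994; Tsitsiklis, 1994). Rates that adapt at every step are also used with the eligibility traces of Sutton's (1988) TD(λ) algorithm (e.g., Hutter & Legg, 2007; Sharifnassab et al., 2026).

The theory for traces is more restrictive. Jaakkola et al. (1994) proved convergence of on-line TD(λ) by comparing it with the batch version. For this purpose they required the ratio of each rate to its maximum over the current sequence to tend to one. Later analyses hold the rate fixed during a sequence (Bertsekas & Tsitsiklis, 1996; Harutyunyan et al., 2016), take it to be deterministic and nonincreasing (Tsitsiklis & Van Roy, 1997; Yu, 2015), or read it from a deterministic list according to a visit count (Vidyasagar, 2023). These results leave open whether the restriction belongs to the proofs or to the algorithm.

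We show that it belongs to the algorithm, and we determine how much growth of the rates TD(λ) can tolerate. For example, the ratio considered by Jaakkola et al. need only stay at or above $\gamma\lambda$, and no smaller constant will do.

The closest work we know concerns modified eligibility weights. Bertsekas and Tsitsiklis (1996) and Daley, White, Amato, and Machado (2023) treat weights that do not increase after a visit, and the latter show that contraction can fail otherwise. Daley, Machado, and White (2024) bound the contraction factor of a fixed weight curve by its discounted total variation, and give a two-state example of divergence. That variation is central here as well. The new points are its exact threshold under a growth constraint, the convergence of the on-line algorithm up to and including that threshold, and the divergence of the unmodified algorithm everywhere beyond it.

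We first describe the algorithm and the criterion. We then state a convergence theorem for a general process and apply it to TD(λ). Finally we introduce a class of periodic schedules and use them to show that the criterion is necessary.

## On-line prediction in Markov chains

Let $S$ be a finite set of nonterminal states and $P$ the matrix of transition probabilities among them. Any remaining probability leads to a terminal state, at which all functions on $S$ are taken to be zero. The chain is *absorbing* if $P^n\to0$. Throughout, $\gamma\in(0,1]$, $\lambda\in[0,1]$ and $\gamma\lambda<1$, and the chain is absorbing if $\gamma=1$.

The index $t$ counts steps over the whole of learning. At step $t$ the learner is in state $i_t\in S$ and observes a cost $c_t$ and a successor $j_t$. Either the sequence continues with $i_{t+1}=j_t$, or a new sequence begins at some state. A new sequence must begin when $j_t$ is terminal, and may begin at other times as well.

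The *past* $\mathcal F_t$ contains everything determined before the transition at step $t$, including $i_t$ and the learning rates $\alpha_t(i)\ge0$. Given $\mathcal F_t$, the law of $(c_t,j_t)$ depends only on $i_t$, and $c_t$ has mean $\bar c(i_t)$ and finite variance. The correct predictions are the unique solution of $V^*=\bar c+\gamma PV^*$.

Writing $\chi_t(i)$ for the indicator of $i_t=i$, the on-line algorithm is

$$z_t(i)=\gamma\lambda_t(i)z_{t-1}(i)+\chi_t(i),\tag{1}$$

$$V_{t+1}(i)=V_t(i)+\alpha_t(i)z_t(i)\delta_t,\qquad \delta_t=c_t+\gamma V_t(j_t)-V_t(i_t).\tag{2}$$

In the *standard* algorithm, $\lambda_t(i)=0$ at the first step of a sequence and $\lambda_t(i)=\lambda$ at all other steps. Our divergence results concern this case. Our convergence result allows $\lambda_t(i)$ to take any $\mathcal F_t$-measurable value in $[0,\lambda]$ at those other steps, so it includes the replacing traces of Singh and Sutton (1996). In all cases $z_t(i)\le1/(1-\gamma\lambda)$.

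By the Robbins-Monro conditions we mean that, w.p.1 and for every $i$,

$$\sum_t\alpha_t^2(i)<\infty,\qquad\sum_t\alpha_t(i)\chi_t(i)=\infty.\tag{3}$$

As in Q-learning, the second sum counts only the visits to $i$, because the rates may depend on the current state.

An *envelope* is a sequence $\rho$ with $\rho_0=1$, $\rho_n\ge1$ and $\rho_{m+n}\le\rho_m\rho_n$. The rates *obey* $\rho$ if w.p.1, for all sufficiently large $t$ and all $i$ and $n$,

$$\alpha_{t+n}(i)\le\rho_n\alpha_t(i)\quad\text{whenever steps $t$ and $t+n$ lie in the same sequence.}\tag{4}$$

Submultiplicativity loses no generality, since bounds over $m$ steps and over $n$ steps can be multiplied. Equation (4) places no limit on how fast the rates fall, or on how they change between sequences.

To see why growth should matter, hold the error $\Delta=V-V^*$ fixed and ignore the noise. A visit to $i$ at step $s$ then leads to the total correction

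$$-h_0\Delta(i)+\sum_{k\ge0}\gamma^{k+1}(h_k-h_{k+1})\Delta(j_{s+k}),\tag{5}$$

where $h_k=\lambda^k\alpha_{s+k}(i)$ until the sequence ends and $h_k=0$ afterwards. With a constant rate, the errors at later states enter with non-negative weights. A rising rate makes some weights negative, and their absolute sum can then exceed $h_0$.

The quantity that decides convergence is

$$\Phi=\sup_{n\ge1}\Phi_n,\qquad\Phi_n=(\gamma\lambda)^n\rho_n+\frac{1-\gamma}{1+\gamma}\sum_{k=1}^{n-1}(\gamma\lambda)^k\rho_k.\tag{6}$$

Theorems 2 and 3 show that *on-line TD(λ) converges on every finite absorbing chain, for all Robbins-Monro rates obeying $\rho$, if and only if $\Phi\le1$.*

Two envelopes are of particular interest. If $\rho_n=K$ for $n\ge1$, then

$$\Phi_{n+1}-\Phi_n=K(\gamma\lambda)^n\Big(\gamma\lambda-\frac{2\gamma}{1+\gamma}\Big)\le0,$$

so that

$$\Phi=\gamma\lambda K.\tag{7}$$

If $\rho_n=\theta^n$ and $x=\gamma\lambda\theta$, then $\Phi_{n+1}-\Phi_n=x^n(x-2\gamma/(1+\gamma))$ has constant sign. Thus $\Phi$ is the larger of $\Phi_1=x$ and $\lim_n\Phi_n$. Summing the geometric series gives

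$$\Phi\le1\iff2\gamma\lambda\theta\le1+\gamma,\tag{8}$$

and the same equivalence holds with strict inequalities.

## Convergence proof for on-line TD(λ)

Once the rates vary by a fixed factor within a sequence, the on-line and batch updates differ at first order, and one can no longer be analyzed through the other. We work instead with single steps and use the following deterministic theorem, proved after the Conclusions. It is an elementary variant of Theorem 1 of Jaakkola et al. (1994), from which we take the idea of using two rates. Their comparison of conditional means is replaced by a comparison of partial sums, in the manner of Kushner and Clark (1978). The norm is the maximum norm.

**Theorem 1** *Let $X_t\in\mathbb R^S$ satisfy*

$$|X_{t+1}(i)-(1-a_t(i))X_t(i)-e_t(i)|\le b_t(i)\|X_t\|$$

*for all large $t$, where $a_t(i),b_t(i)\ge0$. Assume that for some $\eta\in[0,1)$ and every $i$:*

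1) *$a_t(i)\to0$.*

2) *$\sum_te_t(i)$ converges.*

3) *$\limsup_{k\to\infty}\sup_{n\ge k}\sum_{t=k}^n(b_t(i)-\eta a_t(i))\le0$.*

*Then $X_t$ is bounded. If also $\sum_ta_t(i)=\infty$ for every $i$, then $X_t\to0$.*

The envelope enters through two lemmas, whose proofs are also deferred. The first bounds the weights in Equation (5). The second turns that bound into a budget that can be maintained without knowledge of the future. We write

$$\Gamma=\max\{\gamma,\ (1+\gamma)\Phi-\gamma\}.$$

**Lemma 1** *Suppose $\Phi\le1$. If $h_k\ge0$ and $h_{k+n}\le\lambda^n\rho_nh_k$ for all $k\ge0$ and $n\ge1$, then*

$$\sum_{k\ge0}\gamma^{k+1}|h_k-h_{k+1}|\le\Gamma h_0.$$

**Lemma 2** *Suppose $\Phi\le1$ and the rates obey $\rho$. Let $d_t(i)=\gamma|\alpha_t(i)-\lambda_{t+1}(i)\alpha_{t+1}(i)|$. There are $\mathcal F_t$-measurable variables $f_t(i)\in[0,\Gamma\alpha_t(i)]$ such that w.p.1, for all large $t$,*

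$$d_t(i)+\gamma\lambda_{t+1}(i)f_{t+1}(i)\le f_t(i).$$

**Theorem 2** *The algorithm in Equations (1) and (2) converges to $V^*$ w.p.1, from any initial values, if*

1) *The learning rates satisfy Equation (3).*

2) *The learning rates obey an envelope $\rho$.*

3) *Either the chain is absorbing and $\Phi\le1$, or $\gamma<1$ and $\Phi<1$.*

*If the second condition in Equation (3) is omitted, $V_t$ is still bounded w.p.1.*

**Proof.** We first choose a positive function $W$ on $S$ and a number $\eta\in[0,1)$ with

$$PW\le W,\qquad\Gamma PW\le\eta W.\tag{9}$$

In the absorbing case $\Gamma\le1$. We let $W$ be the expected time to termination, so that $PW=W-1$, and take $\eta=1-1/\max_iW(i)$. In the other case $\Gamma<1$, and we take $W=1$ and $\eta=\Gamma$. Write $\|x\|_W=\max_i|x(i)|/W(i)$.

Let $\Delta_t=V_t-V^*$ and $\xi_t=c_t+\gamma V^*(j_t)-V^*(i_t)$. Then $\delta_t=\xi_t+\gamma\Delta_t(j_t)-\Delta_t(i_t)$, and $\xi_t$ has conditional mean zero and bounded conditional variance. Let $g_t=\max_i\alpha_t(i)z_t(i)$, so that $\sum_tg_t^2<\infty$.

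We use two standard facts (Neveu, 1975). A series of martingale differences converges w.p.1 where its conditional variances are summable. A series of non-negative adapted terms converges w.p.1 where its conditional means are summable.

Fix a state $i$ and omit it from the arguments of $\alpha,\lambda_t,z,\chi,d$ and $f$. Put $a_t=\alpha_t\chi_t$ and $y_t=z_t-\chi_t=\gamma\lambda_tz_{t-1}$. As in perturbed state methods (Kushner & Yin, 2003), we apply Theorem 1 to a slightly altered error,

$$X_t(i)=\Delta_t(i)-\alpha_ty_t\Delta_t(i_t).$$

Fix $\kappa>1$ with $\kappa\eta<1$. Since $\alpha_ty_t\le g_t\to0$, we have

$$\|\Delta_t\|_W\le\kappa\|X_t\|_W\quad\text{for all large }t.\tag{10}$$

Equation (2) can be written as

$$\Delta_{t+1}(i)=X_t(i)-a_t\Delta_t(i)+\alpha_tz_t[\xi_t+\gamma\Delta_t(j_t)].$$

If $y_{t+1}\ne0$, then the sequence continues and $i_{t+1}=j_t$. Subtracting $\alpha_{t+1}y_{t+1}\Delta_{t+1}(j_t)$ therefore gives the exact identity

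$$X_{t+1}(i)=(1-a_t)X_t(i)+\gamma z_t(\alpha_t-\lambda_{t+1}\alpha_{t+1})\Delta_t(j_t)+\alpha_tz_t\xi_t+\zeta_t,\tag{11}$$

where

$$\zeta_t=-a_t\alpha_ty_t\Delta_t(i_t)-\alpha_{t+1}y_{t+1}[\Delta_{t+1}(j_t)-\Delta_t(j_t)].$$

The bracket is at most $g_t|\delta_t|$ in absolute value. Hence, for a constant $C$, we can split $\zeta_t=\zeta_t'+\zeta_t''$ with

$$|\zeta_t'|\le s_t\|\Delta_t\|_W,\qquad s_t=C(g_t^2+g_{t+1}^2),\qquad|\zeta_t''|\le g_{t+1}^2+g_t^2\xi_t^2.$$

The series $\sum s_t$ converges, and by the two facts above so do $\sum|\zeta_t''|$ and $\sum\alpha_tz_t\xi_t$. Equations (10) and (11) show that the process $X_t(i)/W(i)$ has the form required by Theorem 1, with

$$e_t=\frac{\alpha_tz_t\xi_t+\zeta_t''}{W(i)},\qquad b_t=\kappa\,\frac{z_td_tW(j_t)+s_t}{W(i)}.$$

Conditions 1) and 2) of that theorem hold w.p.1.

For condition 3), define $\Psi_t=y_tf_tW(i_t)\ge0$ and $\nu_t=W(j_t)-(PW)(i_t)$. For large $t$, Lemma 2 and Equation (9) give

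$$\begin{aligned}
z_td_tW(j_t)+\Psi_{t+1}&=z_t(d_t+\gamma\lambda_{t+1}f_{t+1})W(j_t)\\
&\le z_tf_tW(j_t)\\
&=y_tf_t(PW)(i_t)+\chi_tf_t(PW)(i)+z_tf_t\nu_t\\
&\le\Psi_t+\eta a_tW(i)+z_tf_t\nu_t.
\end{aligned}$$

Summing from $k$ to $n$, we obtain

$$\sum_{t=k}^n(b_t-\kappa\eta a_t)\le\frac{\kappa}{W(i)}\Big[\Psi_k+\sum_{t=k}^n(z_tf_t\nu_t+s_t)\Big].$$

The $\nu_t$ are bounded martingale differences, and $z_tf_t$ is $\mathcal F_t$-measurable and at most $g_t$. Thus $\sum z_tf_t\nu_t$ converges and $\Psi_k\to0$. The right side tends to zero as $k\to\infty$, uniformly in $n$. Theorem 1 applies with $\kappa\eta$ in place of $\eta$, and Equation (10) transfers both of its conclusions to $\Delta_t$. □

By Equation (7), for $\lambda>0$ the within-sequence hypothesis of Jaakkola et al. can be weakened to the requirement that eventually

$$\alpha_t(i)\big/\max_s\alpha_s(i)\ge\gamma\lambda,\tag{12}$$

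where the maximum is over the sequence containing $t$. Rates that never increase have $\Phi=\gamma\lambda<1$. They therefore need only Equation (3), on absorbing and discounted chains alike, however they depend on the data.

The theorem also applies to RMSProp scaling (Tieleman & Hinton, 2012), with the normalizer computed before the current transition:

$$\alpha_t(i)=\frac{\ell_t}{\sqrt{\epsilon+v_t(i)}},\qquad v_{t+1}(i)=\omega v_t(i)+(1-\omega)(z_t(i)\delta_t)^2.$$

Here $\epsilon>0$, $0<\omega<1$, $v_0\ge0$, and $\ell_t$ is a nonincreasing rate satisfying Equation (3). Since $\epsilon+v_{t+1}\ge\omega(\epsilon+v_t)$, these rates obey $\rho_n=\omega^{-n/2}$. If

$$\sqrt\omega>\frac{2\gamma\lambda}{1+\gamma},$$

then Equation (8) and Theorem 2 show that $V_t$ is bounded. When the costs are bounded, $v_t$ is then bounded too, so Equation (3) holds for $\alpha_t$ and $V_t\to V^*$ w.p.1.

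## Periodic learning rate schedules

The failure of a contraction bound does not by itself imply divergence. We must produce rates that amplify errors indefinitely while satisfying Equation (3). In this section we reduce that task to a question about a finite product of matrices. We consider the standard algorithm on an absorbing chain, with sequences that start at independent uniformly chosen states and run to termination.

A *rule* assigns non-negative weights $w_k(i)$, $i\in S$, to step $k=0,1,\ldots$ of a sequence. The weights are uniformly bounded and depend only on the states $i_0,\ldots,i_k$ of that sequence. A rule is *positive* if its weights are bounded away from zero. Its *mean matrix* $A$ is defined by

$$(Ax)(i)=\mathrm E\Big\{\sum_kw_k(i)z_k(i)[\gamma x(j_k)-x(i_k)]\Big\},\tag{13}$$

with the sum taken over one sequence.

Given $J$ rules and a number $\tau>0$, we divide learning into rounds $r=r_0,r_0+1,\ldots$. In round $r$, each rule in turn is used for $r^2$ sequences, with learning rates equal to $\tau/r^2$ times its weights. These rates do not depend on the costs or the current predictions. With positive rules, all rates in the $n$th sequence lie between two constant multiples of $n^{-2/3}$.

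**Lemma 3** *Suppose the rules are positive, with mean matrices $A_1,\ldots,A_J$, and that*

$$M=e^{\tau A_J}\cdots e^{\tau A_1}$$

*has spectral radius greater than one. If $r_0$ is large enough, the rates satisfy Equation (3), and for Lebesgue almost every $V_0$ the predictions $V_t$ are unbounded w.p.1.*

## Divergence of TD(λ)

The next theorem has two parts. The first shows that the criterion is necessary for every envelope, even when there is only one learning rate. The second shows that the constant in Equation (12) is best possible.

**Theorem 3** *In each of the following cases there are a finite absorbing chain and positive learning rates satisfying Equation (3) such that, for any costs and Lebesgue almost every $V_0$, standard on-line TD(λ) is unbounded w.p.1.*

1) *$\rho$ is an envelope with $\Phi>1$. The rates obey $\rho$, and $\alpha_t(i)=\alpha_t$ is the same for all $i$.*

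2) *$\gamma\lambda K>1$. The chain has two nonterminal states, and $\alpha_t(i)/\max_s\alpha_s(i)\ge1/K$ within every sequence.*

**Proof for (1):** Write $\beta=\gamma\lambda$, which is positive since $\Phi>1$. Fix $n$ with $\Phi_n>1$, and let

$$G=(1+\gamma)\Phi_n-\gamma>1.$$

A common learning rate changes every state that has a trace. We first design a chain on which, in the mean, it changes essentially one group of states at a time. We then order the changes so that all the signs in Equation (5) work together. The second step is in the spirit of Chazan and Miranker (1969), although no delayed values are available here.

The chain has levels $1,\ldots,L$, and level $l$ has $N^l$ states. From level $l<L$ it moves to a uniformly chosen state of level $l+1$. From level $L$ it terminates with probability $1/2$, and otherwise moves to a uniformly chosen state of level 1. We identify functions that are constant on each level with vectors $x\in\mathbb R^L$, and put

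$$D_l(x)=\gamma x_{l+1}-x_l\quad(l<L),\qquad D_L(x)=\tfrac\gamma2x_1-x_L.$$

Each of our rules is specified by a level $l$ and a profile $(w_0,\ldots,w_m)$, with $w_0=1$ and $l+m\le L$. If a sequence starts at level $l$, all states receive weight $w_k$ at step $k\le m$. All other weights are zero. We use only the profiles

$$(1),\qquad(1,w)\ \text{ with }0\le w\le1,\qquad(\rho_0,\ldots,\rho_n).$$

Each satisfies Equation (4), the last because $\rho$ is submultiplicative.

Let $i$ be a state of level $l+p$, where $0\le p\le m$. The probability that a sequence starts at level $l$ and is at $i$ at step $p$ is $N^{-p}/|S|$. For $x$ constant on levels, Equation (13) therefore gives

$$|S|\,(Ax)(i)=N^{-p}\sum_{k=p}^m\beta^{k-p}w_kD_{l+k}(x),$$

and $(Ax)(i)=0$ at all other levels. Thus $\mathbb R^L$ is invariant under $A$. As $N\to\infty$, the restriction of $|S|A$ tends to a matrix $B$ whose only nonzero row is given by

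$$(Bx)_l=\sum_{k=0}^m\beta^kw_kD_{l+k}(x).$$

We take $L\ge n+4$ and use profiles with $m\ge1$ only at levels $l\ge2$. The coefficient of $x_l$ in this row is then $-1$. Hence $B^2=-B$, and $e^{TB}\to I+B$ as $T\to\infty$. For the three profiles, the maps $I+B$ are the following *operations*, each of which changes one coordinate:

$$\begin{aligned}
&\text{(a)}\quad x_l\leftarrow\gamma x_{l+1}\quad(l<L),\qquad\text{or}\qquad x_L\leftarrow\tfrac\gamma2x_1;\\
&\text{(b)}\quad x_{L-1}\leftarrow\gamma x_L+\beta wD_L(x)\quad(0\le w\le1);\\
&\text{(c)}\quad x_l\leftarrow\gamma x_{l+1}+\sum_{k=1}^n\beta^k\rho_kD_{l+k}(x)\quad(2\le l\le L-n-2).
\end{aligned}$$

We now construct a finite string of operations whose product has an eigenvalue greater than one. It begins with (a) at levels $L-1,\ldots,1$, in that order. The result is $x_l=\gamma^{L-l}x_L$, which depends on the initial vector only through $x_L$. By linearity we may follow the case $x_L=1$.

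At this point $D_L(x)=\gamma^L/2-1\le-1/2$. As long as $x_1$ and $x_L$ are left alone, operation (b) can give $x_{L-1}$ any value in $[\gamma-\beta/2,\gamma]$. For $2\le l\le L-1$, write

$$x_l=\gamma^{L-1-l}(\gamma-\beta/4)+u_l.$$

Then (b) can give $u_{L-1}$ any value in $[-\beta/4,\beta/4]$. Operation (c), and operation (a) at levels $2,\ldots,L-2$, act on $u$ by the same formulas as on $x$. Define

$$R_l=\frac{\beta\gamma^n}{4}\,G^{\lfloor(L-1-l)/(n+1)\rfloor}.$$

We claim that for $2\le l\le L-1$ and $|v|\le R_l$, some finite string of operations at levels $l,\ldots,L-1$ sets $u_l=v$, whatever the current value of $u$.

The proof is by downward induction on $l$. If $L-1-l\le n$, use (b) to set $u_{L-1}=v\gamma^{-(L-1-l)}$, and then use (a) at levels $L-2,\ldots,l$. Otherwise $R_{l+k}\ge R_l/G$ for $1\le k\le n+1$. By induction we can set

$$u_{l+1}=-v/G,\quad\ldots,\quad u_{l+n}=-v/G,\quad u_{l+n+1}=v/G,$$

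in that order. Each of these strings acts only at its own level and at higher ones, so it preserves the values already set. Operation (c) now gives

$$u_l=\frac vG\Big[-\gamma+(1-\gamma)\sum_{k=1}^{n-1}\beta^k\rho_k+(1+\gamma)\beta^n\rho_n\Big]=v,$$

which proves the claim.

Since $G>1$, we can choose $L$ with $\gamma^2R_2/2>1$. Set $u_2=R_2$, so that $x_2\ge R_2$, and finish with (a) at level 1 and then at level $L$. The final value of $x_L$ exceeds one. The whole string is thus a linear map $x\mapsto x_L\,x'$ for a fixed vector $x'$ with $x'_L>1$, and $x'_L$ is an eigenvalue of this map.

The string does not depend on $N$, and the spectral radius is continuous. Choose first $T$ and then $N$ so large that the corresponding product of the matrices $e^{T|S|A}$ has spectral radius greater than one on $\mathbb R^L$, and hence on $\mathbb R^S$. This remains true when a sufficiently small positive constant is added to every weight of every rule. The addition makes the rules positive, and it preserves Equation (4) because $\rho_k\ge1$. Lemma 3 applies with $\tau=T|S|$. □

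**Proof for (2):** Again write $\beta=\gamma\lambda$, and choose $q<1$ with $\beta qK>1$. Each of the two states leads to the other with probability $q$ and terminates otherwise. We use a single rule, with $w_k(i)=1$ if $i=i_k$ and $w_k(i)=K$ otherwise. It favors the prediction difference that comes one step after a visit, as does the delayed pulse of Daley et al. (2024).

Let $x=(1,-1)$. The conditional mean of $\gamma x(j_k)-x(i_k)$ is $-(1+\gamma q)x(i_k)$. Each state is visited $1/(2(1-q))$ times per sequence on average. The sequence is still running $p$ steps after a visit to $i$ with probability $q^p$. It is then at $i$ if $p$ is even, and at the other state if $p$ is odd. Therefore

$$Ax=-\frac{1+\gamma q}{2(1-q)}\Big[\sum_{p\text{ even}}(\beta q)^p-K\sum_{p\text{ odd}}(\beta q)^p\Big]x=\frac{(1+\gamma q)(\beta qK-1)}{2(1-q)(1-\beta^2q^2)}\,x.$$

The eigenvalue is positive, so Lemma 3 applies with $J=1$ and $\tau=1$. □

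## Conclusions

For every $\lambda>0$ with $\gamma\lambda<1$, the Robbins-Monro conditions alone do not ensure that on-line TD(λ) converges, even with a lookup table, on-policy sampling and a single learning rate. This is a difference in behavior between TD(λ) and its one-step counterpart. Among all restrictions on how fast the rates may grow within a sequence, those that restore convergence on every finite absorbing chain are exactly those with $\Phi\le1$. The permitted growth is substantial, and it includes rates computed from the prediction differences themselves.

We have not settled two neighboring cases. One is the boundary $\Phi=1$ for nonabsorbing chains. The other is the best constant in the two-sided condition of Equation (12) when all states must also share one rate. Theorem 2 shows that $\gamma\lambda$ suffices there, but neither example in Theorem 3 meets both restrictions at once.

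## Proofs of Theorem 1 and the lemmas

We prove the three lemmas first and then Theorem 1. None of these arguments uses Theorems 2 or 3.

**Proof of Lemma 1.** Replacing a tail of $(h_k)$ by zeros preserves the hypothesis and leaves the earlier terms of the sum unchanged. It therefore suffices to treat sequences with $h_k=0$ for $k\ge m$. We use induction on $m$, the case $m=0$ being trivial.

Let $n$ be the first index with $h_{n+1}\le h_n$. Apply the induction hypothesis to $h_{n+1},h_{n+2},\ldots$. Since $\Gamma\le1$, the terms with $k\ge n$ add up to at most

$$\gamma^{n+1}(h_n-h_{n+1})+\gamma^{n+1}\Gamma h_{n+1}\le\gamma^{n+1}h_n.$$

If $n=0$, this is at most $\Gamma h_0$. If $n\ge1$, the whole sum is at most

$$\sum_{k=0}^{n-1}\gamma^{k+1}(h_{k+1}-h_k)+\gamma^{n+1}h_n=-\gamma h_0+(1-\gamma)\sum_{k=1}^{n-1}\gamma^kh_k+(1+\gamma)\gamma^nh_n.$$

Using $h_k\le\lambda^k\rho_kh_0$ bounds this by $[(1+\gamma)\Phi_n-\gamma]h_0\le\Gamma h_0$. □

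**Proof of Lemma 2.** We omit the state $i$. Let $f_0=\Gamma\alpha_0$. If $\lambda_{t+1}>0$ and $f_t\ge d_t$, let

$$f_{t+1}=\min\Big\{\Gamma\alpha_{t+1},\ \frac{f_t-d_t}{\gamma\lambda_{t+1}}\Big\},$$

and otherwise let $f_{t+1}=\Gamma\alpha_{t+1}$. These variables are adapted and lie in the required range. The desired inequality holds whenever $f_t\ge d_t$, so we need only show that $f_t<d_t$ happens finitely often.

Let $t_0$ be a time from which Equation (4) holds. Given $t$, let $s\le t$ be the last time with $f_s=\Gamma\alpha_s$. For $s\le u<t$ we then have $\lambda_{u+1}>0$ and $f_u=d_u+\gamma\lambda_{u+1}f_{u+1}$. With $\Lambda_0=1$ and $\Lambda_k=\lambda_{s+1}\cdots\lambda_{s+k}$, it follows that $\Lambda_{t-s}>0$ and

$$\Gamma\alpha_s=\sum_{k=0}^{t-s-1}\gamma^k\Lambda_kd_{s+k}+\gamma^{t-s}\Lambda_{t-s}f_t.\tag{14}$$

Suppose $s\ge t_0$. The numbers $h_k=\Lambda_k\alpha_{s+k}$ vanish once a new sequence begins, so Equation (4) shows that they satisfy the hypothesis of Lemma 1. Moreover $\gamma^k\Lambda_kd_{s+k}=\gamma^{k+1}|h_k-h_{k+1}|$. Hence

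$$\sum_{k=0}^{t-s}\gamma^k\Lambda_kd_{s+k}\le\Gamma\alpha_s,$$

and comparison with Equation (14) gives $f_t\ge d_t$.

Finally, if $f_t<d_t$ at some $t\ge t_0$, then $f_{t+1}=\Gamma\alpha_{t+1}$, and every later time has $s\ge t_0$. There is thus at most one such $t$. □

**Proof of Lemma 3.** The length of a sequence has a geometrically decaying tail. The expected sum of the squared rates in round $r$ is therefore $O(r^{-2})$, which gives the first condition in Equation (3). By Chebyshev's inequality and the Borel-Cantelli lemma, each state starts at least $r^2/(2|S|)$ sequences in every sufficiently late round. The rules are positive, so the second condition follows.

Each step of the algorithm is an affine map of $V_t$. Its linear part does not depend on the costs, and differs from $I$ by at most $Ca$ in Euclidean operator norm, where $a=\tau/r^2$. For $r_0$ large, all these linear parts are invertible.

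Let $I+Z$ be their product over a sequence of length $m$. Expanding the product gives

$$\|Z\|\le e^{Cam}-1,\qquad\|Z-aY\|\le e^{Cam}-1-Cam,$$

where $aY$ is the sum of the first order terms and $\mathrm E\{Y\}=A$ is the mean matrix of the current rule. For $r_0$ large, the geometric tail of $m$ yields

$$\mathrm E\{Z\}=aA+O(a^2),\qquad\mathrm E\|Z\|^2=O(a^2).$$

The matrices $Z_1,\ldots,Z_{r^2}$ for one rule in round $r$ are independent and identically distributed. Put $H=I+\mathrm E\{Z\}$ and $\Pi_k=(I+Z_k)\cdots(I+Z_1)$, with $\Pi_0=I$. Then

$$\Pi_{r^2}-H^{r^2}=\sum_{k=1}^{r^2}H^{r^2-k}(Z_k-\mathrm E\{Z\})\Pi_{k-1}.$$

The summands are martingale differences. Both $\|H^k\|$ and $\mathrm E\|\Pi_k\|^2$ are at most $(1+O(a))^k$, which is $O(1)$ for $k\le r^2$. The sum therefore has mean square $O(r^2a^2)=O(r^{-2})$, and this is summable over $r$. Also $H^{r^2}\to e^{\tau A}$. It follows that the linear part $M_r$ of round $r$ tends to $M$ w.p.1.

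Split $\mathbb R^S$ into the $M$-invariant subspaces $E_+$ and $E_-$ belonging to eigenvalues of modulus greater than one and at most one, respectively. By assumption $E_+\ne\{0\}$. There are norms on these subspaces and numbers $\mu>\mu'>1$ such that $\|Mx\|\ge\mu\|x\|$ on $E_+$ and $\|Mx\|\le\mu'\|x\|$ on $E_-$. Give $\mathbb R^S$ the norm $\max\{\|x_+\|,\|x_-\|\}$. Once $\|M_r-M\|\le(\mu-\mu')/2$, the matrix $M_r$ maps the cone $\|x_+\|\ge\|x_-\|$ into itself and multiplies norms in that cone by at least $(\mu+\mu')/2>1$.

The earlier steps are invertible, so w.p.1 some initial vector has an unbounded orbit under the linear parts. For such a realization, the set of $V_0$ for which $V_t$ stays bounded is either empty or a proper affine subspace. In either case it has Lebesgue measure zero. Fubini's theorem completes the proof. □

**Proof of Theorem 1.** Fix $\epsilon\in(0,1-\eta)$. For all sufficiently large $k$, all $n\ge k$ and all $i$, we have

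$$a_k(i)\le1,\qquad\Big|\sum_{t=k}^ne_t(i)\Big|\le\epsilon,\qquad\sum_{t=k}^n(b_t(i)-\eta a_t(i))\le\epsilon.$$

Fix such $k$, $n$ and $i$, and put $\pi_t=\prod_{u=t+1}^n(1-a_u(i))$. These weights are non-negative and nondecreasing in $t$, with $\pi_n=1$. By summation by parts, any sum $\sum_{t=k}^n\pi_tx_t$ is a convex combination of the sums $\sum_{t=l}^nx_t$ for $k\le l\le n$. In addition $\sum_{t=k}^n\pi_ta_t(i)=1-\pi_{k-1}\le1$. Hence

$$\Big|\sum_{t=k}^n\pi_te_t(i)\Big|\le\epsilon,\qquad\sum_{t=k}^n\pi_tb_t(i)\le\eta+\epsilon.$$

Iterating the recursion from $k$ to $n$ gives

$$|X_{n+1}(i)|\le\pi_{k-1}\|X_k\|+(\eta+\epsilon)\max_{k\le t\le n}\|X_t\|+\epsilon.\tag{15}$$

By induction on $n$, we have $\|X_n\|\le(\|X_k\|+\epsilon)/(1-\eta-\epsilon)$ for all $n\ge k$. The process is therefore bounded.

If $\sum_ta_t(i)=\infty$ for every $i$, then $\pi_{k-1}\to0$ as $n\to\infty$. Letting first $n$ and then $k$ tend to infinity in Equation (15), we find

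$$\limsup_t\|X_t\|\le(\eta+\epsilon)\limsup_t\|X_t\|+\epsilon.$$

Since $\epsilon$ can be taken arbitrarily small, $X_t\to0$. □
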